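# The Price of Output Perturbation for Private Wasserstein Barycenters

Claude

*Autonomous unpublished manuscript*

## Abstract

Gu, Kunapuli, Bun, Chien and Greenewald proposed privatizing an $m$-atom $p$-Wasserstein barycenter of $k$ sets of $n$ points in $\mathbb R^d$ by adding Gaussian noise to its atoms. For clustered inputs they state an additive error of order $(m^3d/(\varepsilon kn)^2)^{p/(4p+2)}$. We show that the sensitivity bound behind their privacy proof is false. We then prove that the same expression is nevertheless the exact limit of the method. For $1\le p\le2$ and $d\gtrsim\log m$ it is, up to logarithms, the minimax expected excess cost of Gaussian output perturbation over all barycenter solvers. The lower bound embeds an expander code in four perfectly clustered marginals. The upper bound uses a new, computationally inefficient solver and needs no clusterability.

## 1 Introduction

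The simplest route to differential privacy (DP) is to solve a problem and add noise to the answer, scaled to the most that one record can move it (Dwork et al., 2006). This is called output perturbation. For strongly convex problems the exact minimizer moves little, and the method is well understood (Chaudhuri et al., 2011). For nonconvex problems the minimizer can jump, so one must look for an approximate solver that does not.

Gu et al. (2025) introduced private Wasserstein barycenters and gave two algorithms. One uses private coresets and has error $(\varepsilon n)^{-1/d}$. The other, which they recommend for clustered data, splits each input into batches, runs a solver and adds Gaussian noise. After tuning the batch size, their Theorem 5.4 states the additive error

$$m^{\frac{3p}{4p+2}}\,d^{\frac{p}{4p+2}}\,(\varepsilon kn)^{-\frac{p}{2p+1}},\tag{1}$$

which is small when $m^3d\ll(\varepsilon kn)^2$. Both the cube and the exponent look like artifacts of splitting. This suggests the following question:

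> *How accurate can output perturbation be for Wasserstein barycenters, if the solver may be chosen freely?*

**Contributions** Write $N=kn$ for the number of records.

- We show that the output perturbation algorithm of Gu et al., run with an exact solver, is not private; see Proposition 3.1.
- We determine the sensitivity of approximate barycenters. For $p\in[1,2]$, expected excess cost $\eta$ requires Euclidean sensitivity $\Omega(\min\{\sqrt m,\ m^{3/2}/(N\eta^2)\})$ once $d\gtrsim\log m$. This is attainable up to logarithms in every dimension; see Theorems 4.1 and 5.1.
- We deduce that (1) is the minimax expected excess cost of output perturbation, in all of $m,d,\varepsilon,k,n$; see Theorem 3.2. The condition $m^3d\lesssim(\varepsilon N)^2$ remains necessary when a small constant multiplicative error is allowed. Polylogarithmic dependence on the failure probability is impossible.
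- We show that this price belongs to the method. For $d=\Theta(\log m)$, general private algorithms have minimax excess cost $\tilde\Theta(m/(\varepsilon N))$; see Proposition 6.1.

## 2 Preliminaries

**Notation** Norms are Euclidean, including on $(\mathbb R^d)^m$, and $B=\{x\in\mathbb R^d:\|x\|\le1/2\}$. The distance $W_p$ has Euclidean ground metric. Constants in $O,\Omega,\lesssim,\gtrsim$ depend only on $p$, and $\tilde O$ also hides powers of $\log N$. Throughout, $\varepsilon,\delta\in(0,1)$ and $2\le m\le n$.

A dataset $\mathcal D=(\mu_1,\dots,\mu_k)$ consists of $k$ marginals, each uniform on $n$ records in $B$. Two datasets are *neighbors* if they differ in one record of one marginal.

**Definition 1 (DP).** An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal A(\mathcal D)\in S]\le e^\varepsilon\Pr[\mathcal A(\mathcal D')\in S]+\delta$ for all neighbors $\mathcal D,\mathcal D'$ and all events $S$.

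**Definition 2 (Cost).** For $y\in(\mathbb R^d)^m$, put $\nu_y=\frac1m\sum_j\delta_{y_j}$ and

$$\operatorname{cost}_{\mathcal D}(y)=\frac1k\sum_{i=1}^kW_p^p(\mu_i,\nu_y),\qquad \mathsf{OPT}=\min_y\operatorname{cost}_{\mathcal D}(y),\qquad \operatorname{exc}_{\mathcal D}(y)=\operatorname{cost}_{\mathcal D}(y)-\mathsf{OPT}.$$

We call $y$ a $(1+\gamma,t)$-approximation if its cost is at most $(1+\gamma)\mathsf{OPT}+t$.

On $B^m$ the cost lies in $[0,1]$. Reusing transport plans shows that, for $y,y'\in B^m$ and neighbors $\mathcal D,\mathcal D'$,

$$|\operatorname{cost}_{\mathcal D}(y)-\operatorname{cost}_{\mathcal D}(y')|\le\frac pm\sum_j\|y_j-y_j'\|,\qquad|\operatorname{cost}_{\mathcal D}(y)-\operatorname{cost}_{\mathcal D'}(y)|\le\frac1N.\tag{2}$$

## 3 Problem statement

**Definition 3 (Output perturbation).** A *solver* is any map $f(\mathcal D,\omega)\in(\mathbb R^d)^m$, where the random seed $\omega$ is independent of the data. It has *sensitivity* $\Delta$ if $\|f(\mathcal D,\omega)-f(\mathcal D',\omega)\|\le\Delta$ for all seeds and all neighbors. An *output perturbation mechanism* releases

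$$f(\mathcal D,\omega)+\mathcal N(0,\sigma^2I_{md}),\qquad\text{with a fixed }\ \sigma\ge\Delta\sqrt{2\log(1.25/\delta)}/\varepsilon .$$

Every such mechanism is $(\varepsilon,\delta)$-DP (Dwork and Roth, 2014, Theorem A.1). The seed may include random projections, batches and initializations. Running time is unrestricted.

The privacy proofs in Section 5 of Gu et al. rest on the claim that a barycenter solver has sensitivity $\sqrt m/k$. Their argument allows the transport plan of the modified marginal to change. However, the plans of all the other marginals can change too. The next example adapts Figure 1 of Carlier et al. (2024).

**Proposition 3.1.** *Let $p=m=n=d=2$ and fix $\varepsilon,\delta$. For all large odd $k$, Algorithm 2 of Gu et al., with an exact solver and no dimension reduction, is not $(\varepsilon,\delta)$-DP.*

*Proof.* Let $k=2l+1\ge3$. Take $l$ marginals on $\{\pm e_1/2\}$, $l$ marginals on $\{\pm e_2/2\}$, and one on $\{0,(1,b)/4\}$. The choices $b=\pm1$ give neighbors.

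The squared distance between the uniform measures on $\{c_i\pm x_i\}$ and $\{c\pm v\}$ is $\|c-c_i\|^2+\min_\pm\|v\pm x_i\|^2$. So the optimal $c$ is the mean of the $c_i$, and the optimal $v$ is a signed mean of the $x_i$ of largest norm. This gives $c=(1,b)/(8k)$ and $v=\pm(l/2+1/8)(1,b)/k$.

Both coordinates of each atom have absolute value at least $1/6$, and their product has sign $b$. The algorithm adds noise of variance $4\log(1.25/\delta)/(\varepsilon k)^2$. Its output therefore reveals $b$ with probability tending to one. ∎

Call a dataset *clustered* if each marginal is supported on at most $3m$ points. Such data satisfy the clusterability hypothesis of Gu et al. with radius zero and no outliers. Our lower bounds use only clustered datasets, in the following parameter range.

**Assumption 1.** We have $4\mid k$, $m\mid n$ and $d\ge C_0\log m$, where $C_0$ is a sufficiently large absolute constant.

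Set

$$\Lambda=\frac{\sqrt{m^3d\log(1.25/\delta)}}{\varepsilon N}.$$

Apart from the logarithm, (1) equals $\Lambda^{p/(2p+1)}$. Our main result is the following; we prove it in Section 6.

**Theorem 3.2.**

*(a) Let $p\in[1,2]$. Some output perturbation mechanism has expected excess cost $\tilde O(\min\{1,\Lambda\}^{p/(2p+1)})$ on every dataset.*

*(b) Let $p\ge1$. Under Assumption 1, every output perturbation mechanism has expected excess cost $\Omega(\min\{1,\Lambda\}^{p/(2p+1)})$ on some clustered dataset.*

*(c) For each $p\ge1$ there is $c_p>0$ with the following property. Under Assumption 1, suppose an output perturbation mechanism returns a $(1+\gamma,t)$-approximation with probability at least $1-\xi$ on every clustered dataset, where $\gamma,t,\xi\le c_p$. Then*

$$t^{1/p}\,(t+\gamma)\,\xi\gtrsim\Lambda .$$

By (c), even a small constant error is unattainable once $\xi\ll\Lambda$. Thus no choice of solver recovers the polylogarithmic dependence on $1/\xi$ that Gu et al. state for this method.

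## 4 An expander code lower bound

The lower bound needs much less than Definition 3. Call a randomized algorithm *$(s,\beta)$-stable* if its outputs $Y,Y'$ on any two neighbors can be coupled so that $W_1(\nu_Y,\nu_{Y'})\le s$ with probability at least $1-\beta$. This ignores the order of the atoms and allows rare failures. A solver of sensitivity $\Delta$ is $(\Delta/\sqrt m,0)$-stable. So is its noisy version, since both runs can use the same noise.

**Theorem 4.1.** *For each $p\ge1$ there is $c>0$ such that the following holds under Assumption 1. Let $0<\eta\le c$, and suppose an $(s,cm/N)$-stable algorithm satisfies*

$$\Pr[\operatorname{exc}>\eta]\le c\qquad\text{and}\qquad\Pr[\operatorname{exc}>c]\le\xi$$

*on every clustered dataset. Then $s\ge c\min\{1,\ m/(N\eta\xi)\}$.*

By Markov's inequality, a solver with expected excess at most $\eta\le c^2$ has $\Delta\gtrsim\min\{\sqrt m,\ m^{3/2}/(N\eta^2)\}$. Taking $\xi=0$, a deterministic solver with excess at most $c$ has $\Delta\gtrsim\sqrt m$, however large $N$ is.

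We build a dataset whose optimal barycenters are the words of a code. About $\eta N/m$ records then vote on each coordinate. An accurate algorithm must respond to the votes on a single coordinate, but it can only do so by moving to a distant codeword. Along the way, its output is bad.

**Lemma 4.2 (Code).** *There are absolute constants $0<\tau\le a/4\le1/4$ such that, for every $m\ge2$, there are three partitions $\mathcal P_1,\mathcal P_2,\mathcal P_3$ of $[m]$ and an integer $t_C$ for each of their blocks $C$, with the following properties.*

*(i) Every $S\subseteq[m]$ with $|S|\le\tau m$ meets at least $|S|/2$ blocks in exactly one element, counting over all three partitions.*

*(ii) The code $\mathcal C=\{w\in\{\pm1\}^m:\sum_{j\in C}w_j=t_C\text{ for all }C\}$ satisfies $\mathbb E\max_{w\in\mathcal C}\langle\chi,w\rangle\ge am$ for uniform $\chi\in\{\pm1\}^m$.*

The proof is in Appendix C.1.

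**The datasets** We magnify space by a factor of $6$, which changes only constants. Records now lie in the ball $6B$ of radius $3$.

Choose unit vectors $v_1,\dots,v_m\in\mathbb R^{d_0}$, with $d_0=O(\log m)$, whose pairwise inner products are at most $1/2$. Let $v^i_j=v_{\min C}$, where $C$ is the block of $\mathcal P_i$ containing $j$. For $j\in[m]$ and $b=\pm1$, define the following points of $(\mathbb R^{d_0})^4\times\mathbb R$:

$$\begin{aligned}x^0_j&=(v_j,\,v^1_j,\,v^2_j,\,v^3_j;\ 0),& x^1_{j,b}&=(0,\,2v^1_j,\,0,\,0;\ 2b),\\ x^2_{j,b}&=(0,\,0,\,2v^2_j,\,0;\ 2b),& x^3_{j,b}&=(0,\,0,\,0,\,2v^3_j;\ 2b).\end{aligned}$$

These four points form a regular tetrahedron with squared edge length $8$. Its centroid is

$$\bar x_{j,b}=\tfrac14(v_j,\,3v^1_j,\,3v^2_j,\,3v^3_j;\ 6b).$$

The centroid is at distance $\sqrt3$ from each vertex, and the $2m$ centroids are at least $1/4$ apart.

The *base dataset* has $k/4$ marginals of each of four types. A marginal of type $0$ has $n/m$ records at each $x^0_j$. A marginal of type $i\in\{1,2,3\}$ has $n/m$ records at $x^i_{j,w_j}$ for each $j$, where $w\in\mathcal C$. This multiset depends only on the block sums of $w$, so it is the same for every codeword.

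Fix an integer $1\le h\le N/(4m)$. For each $j$, mark $h$ of the $N/(4m)$ records at $x^0_j$. Let $e$ be the last coordinate vector and $\zeta$ a small constant. A *tilted dataset* is obtained by moving each marked record by $+\zeta e$ or $-\zeta e$. For $\chi\in\{\pm1\}^m$, let $\mathcal D_\chi$ be the one that moves every marked record at $x_j^0$ by $\chi_j\zeta e$. All tilted datasets are clustered.

The key lemma reads a word off an arbitrary candidate barycenter. Its proof is in Appendix C.2.

**Lemma 4.3 (Decoding).** *There are $\zeta,c_1,c_2>0$, depending only on $p$, and a map $\operatorname{dec}:(6B)^m\to\{\pm1\}^m\cup\{0\}$ with the following properties.*

*(a) If $\operatorname{dec}(y)$ and $\operatorname{dec}(y')$ are nonzero and different, then $W_1(\nu_y,\nu_{y'})>\tau/8$.*

*(b) If $\mathcal D$ is tilted and $\operatorname{exc}_{\mathcal D}(y)\le c_1$, then $\operatorname{dec}(y)\ne0$.*

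*(c) If $\operatorname{exc}_{\mathcal D_\chi}(y)\le c_2hm/N$, then $\operatorname{dec}(y)\neq 0$ and $\langle\chi,\operatorname{dec}(y)\rangle\ge\max_{w\in\mathcal C}\langle\chi,w\rangle-3am/8$.*

*Proof of Theorem 4.1.* Work in magnified units. Project the output atoms onto $6B$, which increases neither the cost nor $W_1$ distances. Let $h=\lceil\eta N/(c_2m)\rceil$. For $c$ small enough:

- $h\le N/(4m)$;
- the excess exceeds $c_2hm/N$ with probability at most $a/16$;
- the excess exceeds $c_1$ with probability at most $\xi$.

Draw $\chi\in\{\pm1\}^m$ and $j\in[m]$ uniformly, and let $\chi'$ be $\chi$ with coordinate $j$ flipped. Moving one marked record at a time gives a path of $h$ steps from $\mathcal D_\chi$ to $\mathcal D_{\chi'}$ through tilted datasets. Glue the couplings along this path to obtain outputs $Y^0,\dots,Y^h$. Put $U=\operatorname{dec}(Y^0)$ and $U'=\operatorname{dec}(Y^h)$.

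Lemmas 4.2(ii) and 4.3(c) give

$$\mathbb E[\chi_jU_j]=\frac1m\mathbb E\langle\chi,U\rangle\ge a-\frac{3a}8-2\cdot\frac a{16}=\frac a2 .$$

Likewise $\mathbb E[\chi'_jU'_j]\ge a/2$. Adding the two gives $\mathbb E[\chi_j(U_j-U_j')]\ge a$, and hence

$$\Pr[U\ne U']\ge a/2.\tag{3}$$

The probability that $U=0$ or $U'=0$ is at most $a/8$. The probability that some step has $W_1$ length above $s$ is at most $hcm/N\le a/8$. So, with probability at least $a/4$, the words $U,U'$ are nonzero and different and every step has length at most $s$.

On this event, take the first time at which the decoded word lies outside $\{0,U\}$, and the last earlier time at which it equals $U$. By Lemma 4.3(a), these times are more than $\tau/(8s)$ steps apart. All outputs strictly between them decode to $0$.

If $s>\tau/16$ we are done. Otherwise there are at least $\tau/(16s)$ such outputs. By Lemma 4.3(b), each of $Y^1,\dots,Y^{h-1}$ decodes to $0$ with probability at most $\xi$. Therefore

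$$\frac a4\cdot\frac{\tau}{16s}\le(h-1)\xi\le\frac{\eta N\xi}{c_2m}.\qquad∎$$

## 5 A chaining upper bound

**Theorem 5.1.** *Let $p\in[1,2]$ and $\eta\in(0,1]$. For all $k,n,m,d$, there is a solver with values in $B^m$ that has expected excess at most $\eta$ on every dataset and sensitivity $\tilde O(m^{3/2}/(N\eta^2))$.*

The idea is to pick the best candidate under randomly perturbed scores, and to retreat toward a fixed point whenever the top two candidates are nearly tied. Taking the candidates from a fixed net of $B^m$ would lose a factor of $d$. We instead use much smaller nets that move slowly with the data. We select among them one scale at a time, so that a tie at a fine scale causes only a short retreat.

**Lemma 5.2 (Stable nets).** *Let $p\in[1,2]$. There are $Q=O(\log^4N)$, with $Q\ge1$, and a random seed with the following property. For every $\rho\in[1/(2N),1]$ there is a fixed set $\Theta_\rho$, with $2\le|\Theta_\rho|\le\exp(Qm/\rho^2)$, that indexes seed-dependent maps $\mathcal D\mapsto y^\theta(\mathcal D)\in B^m$. These maps satisfy:*

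*(i) For every seed, every $\theta$ and all neighbors, $\sum_j\|y_j^\theta(\mathcal D)-y_j^\theta(\mathcal D')\|\le Qm/N$.*

*(ii) Every $\mathcal D$ has a point $y^*\in B^m$ of excess at most $1/N$ such that, with probability at least $1-1/N$, each $\Theta_\rho$ contains a $\theta$ with $\max_j\|y^\theta_j(\mathcal D)-y_j^*\|\le\rho$.*

The proof is in Appendix C.3.

Let $L=\lceil\log_2N\rceil$, $\rho_\ell=2^{-\ell}$ and $\Theta_\ell=\Theta_{\rho_\ell}$. Let $P_\ell$ project each of $m$ vectors onto the ball of radius $3\rho_\ell$ about the origin. A sequence $(\theta_1,\dots,\theta_L)\in\prod_\ell\Theta_\ell$ defines points of $B^m$ by

$$z^0=0,\qquad z^\ell=z^{\ell-1}+P_\ell\big(y^{\theta_\ell}(\mathcal D)-z^{\ell-1}\big).$$

Let $V(\theta_1,\dots,\theta_\ell)$ be the minimum of $\operatorname{cost}_{\mathcal D}(z^L)$ over all continuations of this prefix.

> **Algorithm 1** ($\mathsf{StableBarycenter}^\eta$). The seed consists of the seed of Lemma 5.2 and independent standard Gumbel variables $G_{\ell,\theta}$.
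>
> 1. Set $\phi_0=1$ and $\lambda_\ell=Qm/(\eta\rho_\ell^2)$.
> 2. For $\ell=1,\dots,L$:
>    - Give each $\theta\in\Theta_\ell$ the score $G_{\ell,\theta}-\lambda_\ell V(\theta_1,\dots,\theta_{\ell-1},\theta)$.
>    - Let $\theta_\ell$ have the top score, and let $M_\ell$ be its lead over the runner-up.
>    - Set $\phi_\ell=\min\{\phi_{\ell-1},\ \rho_\ell M_\ell/\eta\}$.
> 3. Return $f=\sum_{\ell=1}^L\phi_\ell\,(z^\ell-z^{\ell-1})$.

*Proof of Theorem 5.1.* The $\phi_\ell\in[0,1]$ are nonincreasing. So $f$ is a convex combination of $z^0,\dots,z^L$ and lies in $B^m$.

(Sensitivity) Both $P_\ell$ and $I-P_\ell$ are nonexpansive on each atom. Thus each atom of $z^\ell$ is $1$-Lipschitz in the corresponding atom of $y^{\theta_\ell}$, and also in that of $z^{\ell-1}$. For a fixed sequence, changing one record therefore moves the atoms of $z^\ell$ by at most $LQm/N$ in total. By (2), every value of $V$ changes by at most $v=3LQ/N$.

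Fix a seed and two neighbors. Put $\beta_\ell=2\lambda_\ell v\rho_\ell/\eta=2Qmv/(\eta^2\rho_\ell)$, which increases with $\ell$. Note that $\|z^\ell-z^{\ell-1}\|\le3\sqrt m\rho_\ell$. There are two cases for the $\ell$-th term of $f$.

- Suppose both runs choose the same $\theta_1,\dots,\theta_\ell$. For each $i\le\ell$, the two values of $M_i$ differ by at most $2\lambda_iv$. So the two values of $\phi_\ell$ differ by at most $\beta_\ell$, and the term changes by at most $3\sqrt m\rho_\ell\beta_\ell+2LQm/N$.
- Suppose the runs first disagree at a level $i\le\ell$. Then $M_i\le2\lambda_iv$ in both runs, so $\phi_\ell\le\beta_i\le\beta_\ell$ in both. The term changes by at most $6\sqrt m\rho_\ell\beta_\ell$.

Summing over $\ell$ gives $\Delta\le38L^2Q^2m^{3/2}/(N\eta^2)$.

(Utility) Condition on the nets and on the earlier levels. By the Gumbel-max identity, $\theta_\ell=\theta$ with probability proportional to $w_\theta=\exp(-\lambda_\ell V(\theta_1,\dots,\theta_{\ell-1},\theta))$. This law has entropy at most $\log|\Theta_\ell|$, so the expected increase of $V$ at level $\ell$ is at most $\log|\Theta_\ell|/\lambda_\ell\le\eta$.

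On the event in Lemma 5.2(ii), consider the sequence that approximates $y^*$ at every level. Its consecutive points are within $\rho_\ell+\rho_{\ell-1}=3\rho_\ell$ in each atom, so no projection is active. By (2), $V(\emptyset)\le\mathsf{OPT}+3/N$ on this event. Hence

$$\mathbb E\operatorname{exc}_{\mathcal D}(z^L)\le L\eta+4/N.$$

With $W=\sum_\theta w_\theta$, the Gumbel-max identity also gives, for $r\ge0$,

$$\Pr[M_\ell>r]=\sum_\theta\frac{e^{-r}w_\theta}{e^{-r}w_\theta+W-w_\theta}\ge e^{-r}.$$

So level $\ell$ is the first with $\phi_\ell<1$ with probability at most $\eta/\rho_\ell$. In that case each atom of $f$ is within $\sum_{i\ge\ell}3\rho_i\le6\rho_\ell$ of the corresponding atom of $z^L$, which adds at most $12\rho_\ell$ to the cost. If there is no such level, then $f=z^L$. In total,

$$\mathbb E\operatorname{exc}_{\mathcal D}(f)\le13L\eta+4/N.$$

For a target $\eta\ge8/N$, run the algorithm with parameter $\eta/(26L)$. For $\eta<8/N$, an exact solver with values in $B^m$ suffices, since it has sensitivity at most $\sqrt m$. ∎

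## 6 The error of output perturbation

*Proof of Theorem 3.2.* (a) If $\Lambda\ge1$, output zero without noise. Otherwise use Theorem 5.1 with the smallest permitted $\sigma$, so that $\sigma\sqrt d=\tilde O(\Lambda/\eta^2)$. For $p\le2$ and $Z\sim\mathcal N(0,I_d)$, Jensen's inequality gives

$$\mathbb E\|v+\sigma Z\|^p\le(\|v\|^2+\sigma^2d)^{p/2}\le\|v\|^p+(\sigma\sqrt d)^p.$$

Keeping the transport plans of the noiseless output, the expected excess is at most $\eta+\tilde O((\Lambda/\eta^2)^p)$. Take $\eta=\Lambda^{p/(2p+1)}$.

(b), (c) First put every record at the origin, so that $\mathsf{OPT}=0$. Whatever the solver returns, each coordinate of the noisy output $Y$ lies in $[-\sigma/10,\sigma/10]$ with probability below $1/8$. By Markov's inequality, with probability at least $3/4$, at least half of the $md$ coordinates lie outside this interval. Then $\frac1m\sum_j\|Y_j\|\ge\sigma\sqrt d/20$, and the cost is at least $(\sigma\sqrt d/20)^p$.

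In (b), let $t$ be the worst expected excess over clustered datasets. In both parts we have shown that $t^{1/p}\gtrsim\sigma\sqrt d$. The noisy mechanism is $(\Delta/\sqrt m,0)$-stable. Whenever it meets the hypotheses of Theorem 4.1, it follows that

$$t^{1/p}\gtrsim\frac{\Delta\sqrt{d\log(1.25/\delta)}}{\varepsilon}\gtrsim\min\Big\{1,\frac{\Lambda}{\eta\xi}\Big\}.\tag{4}$$

For (b), we may assume $t\le c^2$. Markov's inequality gives the hypotheses with $\eta=\xi=t/c$. Then (4) yields $t\gtrsim1$ or $t^{2+1/p}\gtrsim\Lambda$.

For (c), the hypotheses hold with $\eta=t+\gamma$, because $\mathsf{OPT}\le1$. If $c_p$ is small enough, the minimum in (4) cannot equal $1$. ∎

The same proof applies if, for each pair of neighbors, the sensitivity bound fails with probability at most $cm/N$ over the seed.

For comparison, we record what unrestricted private algorithms achieve.

**Proposition 6.1.** *For $p\ge1$, there is an $\varepsilon$-DP algorithm with expected excess $O(md\log N/(\varepsilon N))$. Under Assumption 1, if $\delta\le\varepsilon\le a/12$, then every $(\varepsilon,\delta)$-DP algorithm has expected excess $\Omega(\min\{1,m/(\varepsilon N)\})$ on some clustered dataset.*

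*Proof.* For the upper bound, run the exponential mechanism (McSherry and Talwar, 2007) on the $m$-tuples from a $1/N$-net of $B$, and use (2).

For the lower bound, suppose the expected excess is always at most $t\le c^2$, and put $\eta=t/c$. Inequality (3) used only accuracy, so it holds for every coupling. The output laws on neighbors are within $e^\varepsilon-1+\delta\le3\varepsilon$ in total variation. Maximal couplings therefore give $3h\varepsilon\ge a/2$. Hence $\eta N/m\gtrsim h-1\ge a/(12\varepsilon)$. ∎

When $d=\Theta(\log m)$, a small constant error thus takes about $m/\varepsilon$ records in general and about $m^{3/2}/\varepsilon$ records with output perturbation. For $p=2$, the two errors decay as $N^{-1}$ and $N^{-2/5}$.

## 7 Conclusion

The rate (1) is the best expected excess cost that Gaussian output perturbation can achieve, and clusterability does not improve it. Several questions remain. Algorithm 1 takes exponential time. The bounds are matched only for $p\in[1,2]$ under Assumption 1, and only for purely additive expected error. With multiplicative slack, we prove only the lower bound in Theorem 3.2(c), which requires a ratio close to one. Mechanisms whose noise scale depends on the data are outside Definition 3 and may do better.

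## References

- A. Anshu, N. Breuckmann and C. Nirkhe (2023). NLTS Hamiltonians from good quantum codes. *STOC*.
- G. Carlier, A. Delalande and Q. Mérigot (2024). Quantitative stability of barycenters in the Wasserstein space. *Probab. Theory Related Fields*. arXiv:2209.10217.
- K. Chaudhuri, C. Monteleoni and A. Sarwate (2011). Differentially private empirical risk minimization. *JMLR*.
- K. Davidson and S. Szarek (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*.
- C. Dwork, F. McSherry, K. Nissim and A. Smith (2006). Calibrating noise to sensitivity in private data analysis. *TCC*.
- C. Dwork and A. Roth (2014). *The Algorithmic Foundations of Differential Privacy*.
- N. Fleming and Y. Yoshida (2024). Sensitivity lower bounds for approximation algorithms. arXiv:2411.02744.
- D. Gamarnik (2021). The overlap gap property: a topological barrier to optimizing over random structures. *PNAS*.
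- A. Gu, S. Kunapuli, M. Bun, E. Chien and K. Greenewald (2025). Differentially private Wasserstein barycenters. arXiv:2510.03021.
- F. McSherry and K. Talwar (2007). Mechanism design via differential privacy. *FOCS*.
- K. Nissim, S. Raskhodnikova and A. Smith (2007). Smooth sensitivity and sampling in private data analysis. *STOC*.
- N. Peter, E. Tsfadia and J. Ullman (2023). Smooth lower bounds for differentially private algorithms via padding-and-permuting fingerprinting codes. arXiv:2307.07604.
- M. Sipser and D. Spielman (1996). Expander codes. *IEEE Trans. Inform. Theory*.
- L. Trevisan, M. Tulsiani and S. Vadhan (2009). Regularity, boosting, and efficiently simulating every high-entropy distribution. *CCC*.
- N. Varma and Y. Yoshida (2021). Average sensitivity of graph algorithms. *SODA*.
- Y. Yoshida and S. Ito (2022). Average sensitivity of Euclidean k-clustering. *NeurIPS*.
- Y. Yoshida and Z. Zhang (2026). Sensitivity lower bounds via locally testable codes. arXiv:2606.31657.

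## Appendix A Related work

Instability of exact solutions is known. Nissim et al. (2007) observed it for $k$-means and introduced sample-and-aggregate, which the splitting step of Gu et al. resembles. Carlier et al. (2024) give unstable barycenters and prove Hölder stability under regularity assumptions. Appendix D of Gu et al. has further examples. None of these examples bounds the sensitivity of an arbitrary randomized approximate solver.

Varma and Yoshida (2021) and Yoshida and Ito (2022) measure the sensitivity of approximation algorithms by expected displacement. The closest lower bounds to ours use that notion for constraint satisfaction problems. Fleming and Yoshida (2024) obtain them from PCPs, and Yoshida and Zhang (2026) from locally testable codes. Calibrating noise requires a displacement bound that almost never fails, and here the two notions have different answers. The exponential mechanism attains excess $\eta$ with expected $W_1$ displacement $\tilde O(md/(N\eta))$. So a bound on expected displacement cannot yield our $\eta^{-2}$. For general private algorithms, Peter et al. (2023) prove dimension-dependent lower bounds for $k$-means. Proposition 6.1 is meant only as a benchmark.

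Several of our tools are borrowed. Forcing a stable algorithm across a forbidden region along a path of inputs is the overlap gap method (Gamarnik, 2021). Unique-neighbor expansion as a source of distance comes from expander codes (Sipser and Spielman, 1996), and the clustering of approximate codewords is used by Anshu et al. (2023). Algorithm 1 combines Dudley-type chaining with the Gumbel form of the exponential mechanism. Step 3 of Appendix C.3 is a multiclass version of the boosting argument of Trevisan et al. (2009).

## Appendix B An additional lemma

**Lemma B.1.** *For every $\rho>0$ there is $g>0$ such that the following holds in every dimension and for every $p\ge1$. Let $x_0,\dots,x_3,y\in6B$ satisfy $\|x_i-x_l\|^2\ge8$ for all $i\ne l$. Then*

$$\Sigma:=\tfrac14\sum_i\|x_i-y\|^p\ge3^{p/2}.$$

*If $\Sigma<3^{p/2}+g$, then all $\|x_i-x_l\|^2<10$ and $y$ is within $\rho$ of the centroid.*

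*Proof.* By Jensen's inequality and $(\sqrt3+g)^p\ge3^{p/2}+g$, it suffices to treat $p=1$. Let $r_i=\|x_i-y\|$. If some $r_i=0$, then $\Sigma\ge\frac34\sqrt8>\sqrt3$.

Otherwise let $e_1,\dots,e_4$ be the elementary symmetric polynomials in the numbers $1/r_i$. Expanding the squares gives

$$e_1\sum_ir_i=\sum_{i<l}\frac{\|x_i-x_l\|^2}{r_ir_l}+\Big\|\sum_i\frac{x_i-y}{r_i}\Big\|^2\ge8e_2 .$$

Also $\sum_ir_i=e_3/e_4$. Newton's inequalities give $e_2e_3\ge6e_1e_4$, with equality only when the $r_i$ are all equal. Hence $(\sum_ir_i)^2\ge48$, that is, $\Sigma\ge\sqrt3$.

Equality forces all squared distances to equal $8$ and $y$ to be the centroid. Any five points embed isometrically in $\mathbb R^4$, so compactness gives a gap $g$ that does not depend on the dimension. ∎

## Appendix C Deferred proofs

### C.1 Proof of Lemma 4.2

Let $r=150$, so that $3\log(2r+1)/r\le1/8$. Set $a=1/r$, and let $\tau\le a/4$ be sufficiently small.

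If $m<r$, let each partition consist of one block, with $t_C=2-m$. Property (i) is vacuous. The codewords are the words with exactly one entry $+1$, so $\mathbb E\max_w\langle\chi,w\rangle=2\mathbb E\max_j\chi_j\ge1\ge am$.

If $m\ge r$, fix a partition into blocks with sizes in $[r,2r]$, and apply three independent uniform permutations to it. Let $|S|=\ell\le\tau m$, and reveal the $3\ell$ positions of its elements one at a time. Call a placement a *repeat* if its block already contains an element of $S$. Given the past, this has probability at most $4r\ell/m$.

The number of blocks met exactly once is at least $3\ell$ minus twice the number of repeats. So a failure of (i) needs more than $5\ell/4$ repeats. For small $\tau$, the probability that some $S$ fails is at most

$$\sum_{1\le\ell\le\tau m}\Big(\frac{em}\ell\Big)^\ell\,2^{3\ell}\Big(\frac{4r\ell}m\Big)^{5\ell/4}\le\sum_{\ell\ge1}\big(8e(4r)^{5/4}\tau^{1/4}\big)^\ell<1.$$

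Fix partitions satisfying (i). There are at most $(2r+1)^{3m/r}\le e^{m/8}$ possible lists of block sums. Let $(t_C)$ be the most common one, so that $\Pr[\chi\in\mathcal C]\ge e^{-m/8}$.

Let $D$ be the Hamming distance from $\chi$ to $\mathcal C$. The bounded differences inequality gives $\Pr[D=0]\le\exp(-2(\mathbb ED)^2/m)$. Thus $\mathbb ED\le m/4$, and $\mathbb E\max_w\langle\chi,w\rangle=m-2\mathbb ED\ge m/2$. ∎

### C.2 Proof of Lemma 4.3

**Step 1: the decoder and part (a).** Let $\mathcal U$ be the set of words that violate at most $\tau m/16$ block constraints. Suppose $u,u'\in\mathcal U$ differ on a set $S$ with $|S|\le\tau m$. Each block that meets $S$ exactly once is violated by $u$ or by $u'$. Lemma 4.2(i) then gives $|S|\le\tau m/4$.

Consequently, being at Hamming distance at most $\tau m$ is an equivalence relation on $\mathcal U$, and its classes have diameter at most $\tau m/4$. Fix a representative of each class.

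For a word $u$, let $\nu^u=\frac1m\sum_j\delta_{\bar x_{j,u_j}}$. The centroids are $1/4$ apart, so words in different classes satisfy $W_1(\nu^u,\nu^{u'})>\tau/4$.

If $W_1(\nu_y,\nu^u)\le\tau/16$ for some $u\in\mathcal U$, let $\operatorname{dec}(y)$ be the representative of the class of $u$. Otherwise let $\operatorname{dec}(y)=0$. By the triangle inequality, this is well defined and satisfies (a).

**Step 2: constants.** Let $K=p6^{p-1}$ and $\kappa=\frac p23^{p/2}\le K$. The vector $x_j^0-\bar x_{j,b}$ has norm $\sqrt3$ and last coordinate $-3b/2$. So the derivative of $\|\cdot\|^p$ at this vector, in direction $e$, equals $-\kappa b$.

Choose $\rho\le\tau/32$, depending only on $p$, so that this derivative changes by at most $a\kappa/16$ within distance $2\rho$. Take $g$ from Lemma B.1 and set $c_1=g\tau/768$. Choose $\zeta\le\rho$ with

$$K\zeta\le c_1,\qquad 2K^2\zeta\le a\kappa g/16.$$

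Finally set $c_2=a\kappa\zeta/32\le c_1$, and write $\lambda=hm/N\le1/4$.

**Step 3: part (b).** Fix a tilted dataset and optimal plans from its marginals to $\nu_y$. Draw a uniform atom $Y$ of $y$. For each type, draw a uniform marginal of that type, and then a record from its plan conditioned on this atom.

Write the four records as $X_0+H\zeta e,\ X_1,X_2,X_3$, where $X_0=x^0_J$ and $H\in\{0,\pm1\}$. The index $J$ is uniform, and $\Pr[H\ne0\mid J]=4\lambda$. Put

$$\Sigma=\tfrac14\sum_{i=0}^3\|X_i-Y\|^p,\qquad\Gamma=\|X_0+H\zeta e-Y\|^p-\|X_0-Y\|^p.$$

Then

$$\operatorname{cost}(y)=\mathbb E\Sigma+\tfrac14\mathbb E\Gamma,\qquad\tfrac14\mathbb E|\Gamma|\le K\zeta\lambda.\tag{5}$$

For $w\in\mathcal C$, we can couple the data to $\nu^w$ along the tetrahedra $(j,w_j)$. This shows $\mathsf{OPT}\le3^{p/2}+K\zeta\lambda$. Hence

$$\mathbb E\Sigma\le3^{p/2}+gq,\qquad\text{where }\ q=(\operatorname{exc}(y)+2K\zeta\lambda)/g.$$

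The squared distance from $x_j^0$ to $x^i_{j',b}$ is $12-4\langle v^i_j,v^i_{j'}\rangle$. It equals $8$ if $j$ and $j'$ share a block of $\mathcal P_i$, and is at least $10$ otherwise. Two points of different nonzero types are at squared distance $8$ if their signs agree, and $24$ otherwise.

By Lemma B.1 and Markov's inequality, the following event $E$ has probability at least $1-q$: for some sign $b$, we have $X_i=x^i_{J,b}$ for $i=1,2,3$ and $\|Y-\bar x_{J,b}\|\le\rho$.

Call a pair $(j,b)$ *active* if it occurs on $E$ with positive probability. Each active pair has an atom within $\rho<1/8$ of its centroid, so at most $m$ pairs are active. Since $J$ is uniform, at most $qm$ indices have no active sign. Therefore at most $qm$ indices have two.

Let $u_j$ be an active sign of $j$, or an arbitrary sign if there is none. The event $E'=E\cap\{b=u_J\}$ has probability at least $1-2q$. This has two consequences.

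- Coupling $Y$ with $\bar x_{J,u_J}$ gives $W_1(\nu_y,\nu^u)\le\rho+12q$.
- The laws of $X_i$ and $x^i_{J,u_J}$ are within $2q$ in total variation. Each violated block of $\mathcal P_i$ contributes at least $1/m$ to this distance. So $u$ violates at most $6qm$ constraints.

If $\operatorname{exc}(y)\le c_1$, then $q\le\tau/384$. Thus $u\in\mathcal U$ and $W_1(\nu_y,\nu^u)\le\tau/16$. This proves (b).

**Step 4: part (c).** Step 3 applies because $c_2\lambda\le c_1$. On $E'$, the choice of $\rho$ gives $|\Gamma+\kappa\zeta Hu_J|\le a\kappa\zeta|H|/16$. Off $E'$, the left side is at most $2K\zeta$.

For the dataset $\mathcal D_\chi$ we have $\frac14\mathbb E[Hu_J]=\lambda\langle\chi,u\rangle/m$. So (5) and $\Sigma\ge3^{p/2}$ give

$$\operatorname{cost}(y)\ge3^{p/2}-\kappa\zeta\lambda\Big(\frac{\langle\chi,u\rangle}m+\frac a{16}\Big)-K\zeta q.$$

The same derivative estimate, applied to the coupling with $\nu^w$, gives for every $w\in\mathcal C$

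$$\mathsf{OPT}\le3^{p/2}-\kappa\zeta\lambda\Big(\frac{\langle\chi,w\rangle}m-\frac a{16}\Big).$$

By the choice of $\zeta$, we have $K\zeta q\le\operatorname{exc}(y)+a\kappa\zeta\lambda/16$. Subtracting the two bounds and using $\operatorname{exc}(y)\le c_2\lambda$ yields

$$\kappa\zeta\lambda\,\frac{\langle\chi,w-u\rangle}m\le2\operatorname{exc}(y)+\frac{3a\kappa\zeta\lambda}{16}\le\frac{a\kappa\zeta\lambda}4 .$$

Finally, $\operatorname{dec}(y)$ differs from $u$ in at most $\tau m/4$ coordinates. This changes the inner product with $\chi$ by at most $\tau m/2\le am/8$. ∎

### C.3 Proof of Lemma 5.2

List all the records as $x_1,\dots,x_N$. An index $\theta$ will describe a soft assignment of points of $B$ to atoms, which does not depend on the dataset. Each atom is then computed from the records assigned to it.

**Step 1: the maps.** The seed consists of $T=O(N)$ standard Gaussian vectors $g_t\in\mathbb R^d$ and a Gaussian Johnson–Lindenstrauss map $\Pi$ into dimension $d'=O(\log N)$. Let $A=C\sqrt{\log N}\ge1$ with $C$ a large constant, and put $\alpha=\rho/(3600A)$.

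Let $\mathcal O$ be a $1/(4N)$-net of the unit ball of $\mathbb R^{d'}$, with $\log|\mathcal O|=O(\log^2N)$. For $o\in\mathcal O$, put

$$R_o(x)=(\|\Pi x-o\|+1/N)^{2-p}.$$

Let the family $\Psi$ consist of the constants $\pm1$ and the functions

$$\pm\operatorname{clip}_{[-1,1]}\frac{\langle g_t,x\rangle-\beta}{6A\,R_o(x)},\qquad t\in[T],\quad o\in\mathcal O,\quad\beta\in\tfrac\alpha N\mathbb Z\cap[-A,A].$$

An index $\theta$ consists of points $o_1,\dots,o_m\in\mathcal O$ and a list of at most $8m\log(m+1)/\alpha^2$ pairs $(j,\psi)\in[m]\times\Psi$. Here $\psi$ is specified by its parameters, and repetitions are allowed. Thus $\log|\Theta_\rho|=O(m\log^4N/\rho^2)$.

The list defines a probability vector on $\{0,1,\dots,m\}$ at each point $x$:

$$w_j(x)\ \propto\ \exp\Big(\frac\alpha4\sum_{\psi:\,(j,\psi)\text{ listed}}\psi(x)\Big).$$

Let $H_R(v)$ equal $\|v\|^2/(2R)$ if $\|v\|\le4R$, and $4\|v\|-8R$ otherwise. This Huber function is convex, differentiable and $4$-Lipschitz. Put

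$$\Phi_j(y)=\frac mN\sum_iw_j(x_i)\,H_{R_{o_j}(x_i)}(y-x_i).$$

Define $y_j^\theta(\mathcal D)$ by starting at $0$ and applying the step

$$y\ \mapsto\ y^+=\arg\min_{v\in B}\Big\{\Phi_j(v)+\tfrac12\|v-y\|^2\Big\}$$

$S$ times, where $S=O(\log N)$ satisfies $(60/61)^S\le1/(4N)$.

Replacing a record $x$ by $x'$ changes $\Phi_j$ by a function with Lipschitz constant at most $\frac{4m}N(w_j(x)+w_j(x'))$. By strong convexity, $y^+$ moves by at most this amount. The step is also nonexpansive in $y$. Summing over steps and atoms bounds the total movement by $8Sm/N$. This proves (i).

**Step 2: the target.** Fix $\mathcal D$. The plans of an optimal barycenter give weights $w^*_{ij}\ge0$ with $\sum_jw^*_{ij}=1$ and $\sum_iw^*_{ij}=N/m$. Let $y^*_j$ minimize $\sum_iw^*_{ij}(\|x_i-y\|^2+N^{-2})^{p/2}$. This smoothed loss exceeds $\|x_i-y\|^p$ by at most $1/N$, so $\operatorname{exc}(y^*)\le1/N$.

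Put $r_{ij}=(\|x_i-y_j^*\|^2+N^{-2})^{1/2}$. Stationarity gives

$$\sum_iw^*_{ij}\,\frac{x_i-y_j^*}{r_{ij}^{2-p}}=0.$$

In particular, $y_j^*$ lies in the convex hull of the records, and $1/N\le r_{ij}\le\sqrt2$.

With suitable constants in $T$, $d'$ and $A$, the following hold together with probability at least $1-1/N$:

- $\max_t|\langle g_t,v\rangle|\ge\|v\|/2$ for every $v$ in the span of the records.
- $\max_t|\langle g_t,v\rangle|\le A\|v\|$ and $\frac12\|v\|\le\|\Pi v\|\le2\|v\|$ for every $v$ of the form $x_i-y_j^*$ or $y_j^*$.

The first holds because a $T\times N$ standard Gaussian matrix has least singular value at least $\sqrt T-\sqrt N-u$ with probability at least $1-e^{-u^2/2}$ (Davidson and Szarek, 2001). The second is a union bound over at most $2N^2$ fixed vectors. We work on this event, which does not depend on $\rho$.

Choose $o_j$ within $1/(4N)$ of $\Pi y_j^*$, and write $R_{ij}=R_{o_j}(x_i)$. Then $\|\Pi x_i-o_j\|+1/N\in[r_{ij}/2,\,3r_{ij}]$. Since $0\le2-p\le1$,

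$$\tfrac12r_{ij}^{2-p}\le R_{ij}\le3r_{ij}^{2-p},\qquad\text{and so}\qquad r_{ij}/3\le R_{ij}\le5.\tag{6}$$

Define $\pi_{ij}=w^*_{ij}R_{ij}/(3r_{ij}^{2-p})\in[w^*_{ij}/6,\,w^*_{ij}]$ for $j\in[m]$, and $\pi_{i0}=1-\sum_{j\ge1}\pi_{ij}\ge0$. For every $j\in[m]$,

$$\sum_i\pi_{ij}\frac{x_i-y_j^*}{R_{ij}}=0,\qquad\frac16\le\frac mN\sum_i\pi_{ij}\le1.\tag{7}$$

**Step 3: a short list imitates $\pi$.** We construct a list such that

$$E(j,\psi):=\frac mN\sum_i\big(\pi_{ij}-w_j(x_i)\big)\psi(x_i)\le\alpha\qquad\text{for all }j\in[m],\ \psi\in\Psi.\tag{8}$$

Write $M_j=\frac mN\sum_iw_j(x_i)$. Consider the nonnegative potential $\frac mN\sum_i\operatorname{KL}(\pi_i\,\|\,w(x_i))$, which is at most $m\log(m+1)$ for the empty list. Appending $(j,\psi)$ changes it by

$$\frac mN\sum_i\Big[-\frac\alpha4\pi_{ij}\psi(x_i)+\log\Big(1+w_j(x_i)\big(e^{\alpha\psi(x_i)/4}-1\big)\Big)\Big]\le-\frac\alpha4E(j,\psi)+\frac{\alpha^2}{16}M_j.$$

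Here we used $\log(1+u)\le u$, and $e^u\le1+u+u^2$ for $|u|\le1$.

If some $M_j>2$, append $(j,-1)$, for which $E(j,-1)\ge M_j-1\ge M_j/2$. Otherwise append any pair that violates (8). In both cases the potential falls by at least $\alpha^2/8$. So the process stops within $8m\log(m+1)/\alpha^2$ steps, and then (8) holds.

Since $\Psi=-\Psi$, inequality (8) also bounds $|E(j,\psi)|$. Together with (7), the constant functions give $1/12\le M_j\le2$.

**Step 4: convergence.** Fix $j$ and $t$, and choose $\beta$ within $\alpha/N$ of $\langle g_t,y_j^*\rangle$. Then $|\langle g_t,x_i\rangle-\beta|\le2Ar_{ij}\le6AR_{ij}$. So the function $\psi\in\Psi$ with parameters $(t,o_j,\beta)$ is not clipped on any record, and

$$\Big|\frac{\langle g_t,x_i-y_j^*\rangle}{R_{ij}}-6A\psi(x_i)\Big|\le3\alpha.$$

By (6), the function $y\mapsto H_{R_{ij}}(y-x_i)$ is quadratic within distance $R_{ij}$ of $y_j^*$. Using (7), we obtain

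$$\nabla\Phi_j(y_j^*)=\frac mN\sum_i\big(\pi_{ij}-w_j(x_i)\big)\frac{x_i-y_j^*}{R_{ij}}.$$

By (8), the inner product of this vector with each $g_t$ has absolute value at most $6A\alpha+9\alpha$. The vector lies in the span of the records, so $\|\nabla\Phi_j(y_j^*)\|\le30A\alpha$.

Now let $y\in B$ and $u=\|y-y_j^*\|\le1$. Along the segment from $y_j^*$ to $y$, the slope of $H_{R_{ij}}(\cdot-x_i)$ increases by at least $\min\{u,R_{ij}\}/R_{ij}\ge u/5$. Since $M_j\ge1/12$,

$$\langle\nabla\Phi_j(y)-\nabla\Phi_j(y_j^*),\,y-y_j^*\rangle\ge\|y-y_j^*\|^2/60.$$

Apply this at $y^+$, and combine it with the optimality condition $\langle\nabla\Phi_j(y^+)+y^+-y,\ y_j^*-y^+\rangle\ge0$. The result is

$$\|y^+-y_j^*\|\le\tfrac{60}{61}\big(\|y-y_j^*\|+30A\alpha\big).$$

After $S$ steps, the distance to $y_j^*$ is at most $(60/61)^S+1800A\alpha\le\rho$. This proves (ii). ∎
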